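# Formulations of the Delivery Man Problem with time windows: tight worst-case bounds on size and integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how many integer variables are needed in the worst case to describe the convex hull of the solutions of the Delivery Man Problem with Time Windows. With $n$ customers, $n\lceil\log_2 n\rceil$ binary variables and $O(n^3)$ inequalities suffice. Conversely, there is a constant $\kappa>0$ such that, for large $n$ and $n\le R\le n^{\kappa n}$, some instance has no mixed integer linear formulation with at most $R$ inequalities and fewer than $\kappa n\log_2 n$ integer variables. The data of this instance are bounded by a polynomial in $R$, and the integer variables may have any range. The bound holds even if all customers have open time windows. With closed time windows, it also holds for the polytope of the Traveling Salesman Problem with Time Windows. In particular, the worst-case extension complexity of these polyhedra is $n^{\Theta(n)}$, against $2^{\Theta(n)}$ without time windows. This last result requires data with $\Omega(n\log n)$ bits.

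*Keywords:* Delivery Man Problem; Traveling Salesman Problem; Time windows; Extended formulations; Mixed integer linear programming

## 1. Introduction

An instance of the *Delivery Man Problem with Time Windows* (DMPTW) consists of a depot $0$, customers $N=\{1,\dots,n\}$, travel times $c_{ij}$, and a window $[e_i,l_i]$ for each node. A *route* is a Hamiltonian path starting at the depot. A *solution* is a route together with service times $t_i\in[e_i,l_i]$ such that $t_j\ge t_i+c_{ij}$ for every arc $(i,j)$ of the route. The objective is to minimize $\sum_{i\in N}(t_i-t_0)$. The path version of the *Traveling Salesman Problem with Time Windows* (TSPTW) has the same feasible routes and minimizes a sum of arc costs.

Heilporn et al. [1] gave an arc flow model for the DMPTW, and a sequential assignment model based on the variables of Picard and Queyranne [2]. When the customers have no latest times, they showed that most time constraints of the second model, some after strengthening, define facets. They also noted that this model can be written with either $O(n^2)$ or $O(n^3)$ binary variables, and that the first choice performs better. The TSPTW polytope was studied by Ascheuer et al. [3]. Two questions underlie such studies. How many inequalities does a complete description need? If a complete description is too large, how many integer variables must a smaller model retain?

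Without time windows, the first question is settled. The smallest linear formulation of the *Traveling Salesman Problem* (TSP) has size $2^{\Theta(n)}$, by the recursion of Held and Karp [4] and the lower bound of Rothvoss [5], which strengthened that of Fiorini et al. [6]. A recent preprint [7] obtains exponential bounds for approximate and semidefinite formulations as well. Jia et al. [8] showed that one side equation makes the assignment polytope exponentially complex.

The second question was taken up by Hildebrand et al. [9]. Cevallos et al. [10] proved that TSP formulations of size at most $2^{cn}$, for a small constant $c$, need $\Omega(n/\log n)$ integer variables, and that $O(n\log n)$ suffice. Their method relies on the flatness theorem and loses a logarithmic factor, as does its application to stable sets and knapsacks by Schade et al. [11]. To our knowledge, the best published lower bounds for the DMPTW and the TSPTW are those inherited from the TSP.

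The purpose of this paper is to answer both questions in the presence of time windows. In the worst case, $\Theta(n\log n)$ integer variables are needed, and this remains true when $n^{\kappa n}$ inequalities are allowed. For formulations of a given polynomial size, the lower bound is attained by instances with polynomially bounded data. The results concern descriptions of the convex hull. They allow the formulation to depend on the instance in any way, and they use no complexity assumption.

The proof has three main steps. First, $k$ general integer variables are removed at a cost of $2^{O(k)}$, instead of the $k^{O(k)}$ given by flatness. This step combines integer centerpoints [12,13] with Yao–Yao partitions [14,15], which Alon et al. [16] used to find large homogeneous sets of points and halfspaces. Second, a lower bound is proved for linear programs that contain only a small fraction of the vertices of a certain polytope. Here we follow the approach of [17–19], in which slack functions are approximated by nonnegative functions of few variables. In view of [7], no priority is claimed for the constant-alphabet case of this step. Third, the bound is shown to add up over a product of such polytopes, and time windows are used to build this product.

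Section 2 gives the definitions, the upper bounds and the main theorem. Integer variables are removed in Section 3, and the hard polytopes are analysed in Section 4. Section 5 embeds them in the DMPTW, and Section 6 concludes. Logarithms are to base 2.

## 2. Formulations and upper bounds

All finite data are nonnegative integers, and instances are assumed to be feasible. An instance is *closed* if every $l_i$ is finite. It is *open* if $l_0$ is finite and $l_i=\infty$ for all $i\in N$.

Let $x_{ij}$ indicate that arc $(i,j)$ is used. Let $y_{jp}$ indicate that customer $j$ is in position $p$, let $w^p_{ij}=y_{i,p-1}y_{jp}$, and let $\sigma_p$ be the service time in position $p$. The sequential assignment model of [1] can be written as

$$\sigma_1-\sigma_0\ge\sum_j c_{0j}y_{j1},\qquad \sigma_p-\sigma_{p-1}\ge\sum_{i\ne j}c_{ij}w^p_{ij}\quad(p\ge2),\tag{1}$$

$$e_0\le\sigma_0\le l_0,\qquad \sum_j e_jy_{jp}\le\sigma_p\le\sum_j l_jy_{jp}\quad(p\ge1),\tag{2}$$

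$$\sum_j y_{jp}=1,\qquad \sum_p y_{jp}=1,\tag{3}$$

$$\sum_{i:\,i\ne j}w^p_{ij}=y_{jp},\qquad \sum_{j:\,j\ne i}w^p_{ij}=y_{i,p-1},\qquad w^p_{ij}\ge0\quad(p\ge2),\tag{4}$$

with $y$ binary. For an open instance, the upper bounds on $\sigma_1,\dots,\sigma_n$ are omitted.

We consider three convex hulls of solutions:

- $\mathcal P^S$, in the variables $(\sigma,w)$, for open and closed instances;
- $\mathcal P^A$, in the variables $(x,t)$, for closed instances;
- $\mathcal P^X$, in the variables $x$, for closed instances.

For open instances, $\mathcal P^S$ is the polyhedron studied in [1]. The polytope $\mathcal P^X$ is that of the TSPTW. Since $y$ and $x$ are linear functions of $w$, it is a linear image of each of the other two.

As in [10], a *formulation* of a polyhedron $P$ with $R$ inequalities and $k$ integer variables is a triple $(Q,\pi,\zeta)$. Here $Q$ is a polyhedron of any dimension, given by $R$ inequalities and any number of equations, and $\pi,\zeta$ are affine maps such that

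$$P=\operatorname{conv}\{\pi(\xi):\xi\in Q,\ \zeta(\xi)\in\mathbb Z^k\}.$$

The least $R$ attainable with $k=0$ is the *extension complexity* of $P$. A formulation of $P$ yields one of any face of $P$, by adding an equation, and one of any affine image of $P$. Neither operation changes $R$ or $k$.

**Proposition 1.** *Each of $\mathcal P^S$, $\mathcal P^A$ and $\mathcal P^X$ has a formulation with $O(n^3)$ inequalities and $n\lceil\log n\rceil$ binary variables.*

**Proof.** Give the customers distinct strings of $\lceil\log n\rceil$ bits. In (1)–(4), let $y$ be continuous, and require $\sum_j \operatorname{bit}_h(j)\,y_{jp}$ to be integer for every bit $h$ and position $p$. This sum is then 0 or 1, so all customers $j$ with $y_{jp}>0$ have the same string. Hence $y$ is binary. For $\mathcal P^A$, add $t_0=\sigma_0$ and $|t_j-\sigma_p|\le(1-y_{jp})\max_i l_i$. □

**Proposition 2.** *If the finite data are at most $T\ge1$, each of the three polyhedra has extension complexity at most $\min\{O(n\cdot n!),\ 2^n(nT)^{O(1)}\}$.*

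**Proof.** The schedules of a fixed route form a polyhedron with $O(n)$ inequalities. It is bounded in the closed case. In the open case, its recession cone $\{0=\sigma_0\le\sigma_1\le\dots\le\sigma_n\}$ is the same for all routes. The first bound follows from Balas's formulation of a union of polyhedra [20].

Each of these polyhedra is given by bounds and difference constraints, so its vertices are integer vectors with entries at most $(n+1)T$. The solutions with such entries are the paths in an acyclic network whose nodes record the visited set, the last node and its service time. All coordinates are sums of contributions along the path. The unit flow polytope of this network, with the recession cone added in the open case, gives the second bound. □

The main result is the following.

**Theorem 1.** *There are constants $\kappa,C>0$ such that, for every sufficiently large $n$ and every integer $R$ with $n\le R\le n^{\kappa n}$, there exist an open instance and a closed instance with $n$ customers and the following properties.*

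1. *The travel times are symmetric and satisfy the triangle inequality, and all finite data are at most $R^C$.*
2. *Let $P$ be $\mathcal P^S$ for the open instance, or any of $\mathcal P^S,\mathcal P^A,\mathcal P^X$ for the closed instance. Every formulation of $P$ with at most $R$ inequalities has at least $\kappa n\log n$ integer variables.*

## 3. Removing the integer variables

Binary variables can be removed by fixing them at their most frequent values. This fails for general integer variables, since every vertex may have its own integer vector. We use two known results instead.

*Doignon's theorem* [12]. If every $2^k$ or fewer members of a finite family of convex sets in $\mathbb R^k$ have a common integer point, then the whole family has one.

*The Yao–Yao theorem* [14], in the form given by Lehec [15]. Let $\mu$ be a probability measure on $\mathbb R^k$ that vanishes on hyperplanes. Then $\mathbb R^k$ is the union of $2^k$ simplicial cones with a common apex, each of measure $2^{-k}$, such that every closed halfspace containing the apex contains one of the cones.

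**Proposition 3.** *Suppose that a polytope $P$ has a formulation with $R$ inequalities and $k$ integer variables. Let $V$ be a finite family of vertices of $P$, and let $\mathcal L$ be a finite family of affine functions that are nonnegative on $P$. Repetitions are allowed in both. Then some affine image $P'$ of a polyhedron with at most $R+3k$ inequalities has the following properties.*

1. *$P'$ contains at least $4^{-k}|V|$ members of $V$.*
2. *At least $4^{-k}|\mathcal L|$ members $\ell$ of $\mathcal L$ satisfy $\ell>-1$ on $P'$.*

**Proof.** Let $(Q,\pi,\zeta)$ be the formulation. The case $k=0$ is trivial, so let $k\ge1$. Each $v\in V$ is a vertex, and therefore equals $\pi(\xi_v)$ for some $\xi_v\in Q$ with $\zeta_v:=\zeta(\xi_v)\in\mathbb Z^k$.

Consider the sets $\operatorname{conv}\{\zeta_v:v\in U\}$ with $|U|>(1-2^{-k})|V|$. Any $2^k$ of these subfamilies $U$ share a member. By Doignon's theorem, all the sets contain a common point $o\in\mathbb Z^k$. It follows that

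$$\text{every closed halfspace containing } o \text{ contains } \zeta_v \text{ for at least } 2^{-k}|V| \text{ members } v,\tag{5}$$

since otherwise the remaining members would define one of the sets, and that set would miss $o$.

For $\ell\in\mathcal L$, let $X_\ell=\{\zeta(\xi):\xi\in Q,\ \ell(\pi(\xi))\le-1\}$. This is a polyhedron, possibly empty. It does not contain $o$, because $\xi\in Q$ and $\zeta(\xi)=o$ imply $\pi(\xi)\in P$. Choose $\eta>0$ so that every $X_\ell$ is at distance more than $2\eta$ from $o$. Let $D$ be the cube $[-\eta/\sqrt k,\eta/\sqrt k]^k$.

For each $U\subseteq V$ with $|U|\ge2^{-k}|V|$, let $\mu_U$ be the distribution of $\zeta_v+d$, where $v$ is uniform in $U$ and $d$ is independently uniform in $D$. Fix a Yao–Yao partition for $\mu_U$, with apex $o_U$. Every closed halfspace containing $o_U$ has positive measure, so $o_U$ lies in the convex hull of the support of $\mu_U$.

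Given a unit vector $a$, the subfamily $U=\{v:a\cdot(\zeta_v-o)\ge0\}$ is large enough by (5), and its apex satisfies $a\cdot(o_U-o)\ge-\eta$. By separation, $o$ is within distance $\eta$ of the convex hull of all the apices. By Carathéodory's theorem, it is within distance $\eta$ of the convex hull of at most $k+1$ of them. Retain these partitions, which have at most $(k+1)2^k\le4^k$ cones in total.

For each retained cone $K$, define

$$P_K=\{\pi(\xi):\ \xi\in Q,\ d\in D,\ \zeta(\xi)+d\in K\}.$$

This description has $R+3k$ inequalities. If $K$ belongs to the partition for $U$, then $\mu_U(K)=2^{-k}$. Hence $P_K$ contains at least $2^{-k}|U|\ge4^{-k}|V|$ members of $V$.

Now let $\ell\in\mathcal L$, and choose a unit vector $a$ with $a\cdot(z-o)<-2\eta$ for all $z\in X_\ell$. Some retained apex lies in the halfspace $a\cdot(z-o)\ge-\eta$, and therefore so does some retained cone $K$. If $\zeta(\xi)+d\in K$ with $d\in D$, then $a\cdot(\zeta(\xi)-o)\ge-2\eta$, so $\zeta(\xi)\notin X_\ell$. Thus $\ell>-1$ on $P_K$. One cone serves in this way for at least $4^{-k}|\mathcal L|$ members of $\mathcal L$, and we take $P'=P_K$ for that cone. □

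## 4. A hard family of polytopes

### 4.1. Definition

For $z\in\{\pm1\}^r$ and $S\subseteq\{1,\dots,r\}$, write $\chi_S(z)=\prod_{i\in S}z_i$. The following result is due to Grigoriev [21] and Schoenebeck [22].

**Lemma 1.** *There are constants $\Delta,\gamma,r_0>0$ such that, for every $r\ge r_0$, there is a system of $m$ equations $\chi_{S_h}(z)=\beta_h$, with $|S_h|=3$, $\beta_h\in\{\pm1\}$ and $r\le m\le\Delta r$, that has the following properties.*

1. *Every variable occurs in at most $\Delta$ equations.*
2. *Every $z\in\{\pm1\}^r$ violates at least $m/4$ equations.*
3. *There is a linear functional $\mathcal E$ on the real functions on $\{\pm1\}^r$ with $\mathcal E[1]=1$ and $|\mathcal E[\chi_S]|\le1$ for all $S$, such that every nonnegative function $J$ of at most $\gamma r$ variables satisfies $\mathcal E[J]\ge0$ and $\mathcal E[\chi_{S_h}J]=\beta_h\mathcal E[J]$ for all $h$.*

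The cited works establish the third property, with high probability, for a random system with a large constant number of equations per variable. The moments $\mathcal E[\chi_S]$ lie in $\{0,\pm1\}$, and are set to zero for large $S$. With high probability, every assignment also violates at least two fifths of such a system. To obtain the first property, delete all equations containing a variable that occurs more than $\Delta$ times. For large $\Delta$, this removes at most a tenth of the equations with probability at least one half, which leaves the other two properties as stated.

We may assume that $\gamma\le1/(16\Delta)$, that $r_0\ge40$, and that $8\Delta r\,36^r\le64^r$ for $r\ge r_0$. Fix such a system, and let $\operatorname{viol}(z)$ be the number of equations violated by $z$. Let $q$ be an integer with $q^{\gamma/8}>64$, and put

$$[q]=\{0,\dots,q-1\},\qquad \Lambda=q^{\gamma r/8}>64^r.$$

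For $u\in[q]^r$, let $\lambda(u)$ be the binary vector with coordinates $(h,a)$, where $1\le h\le m$ and $a\in[q]^3$. Its coordinate $(h,a)$ equals 1 exactly when the restriction of $u$ to $S_h$ is $a$. Define

$$\Pi=\operatorname{conv}\{\lambda(u):u\in[q]^r\}.$$

A *table* $\varphi$ consists of maps $\varphi_1,\dots,\varphi_r:[q]\to\{\pm1\}$. It turns $u$ into the assignment $\varphi(u)=(\varphi_i(u_i))_i$. Whether $\varphi(u)$ violates equation $h$ depends only on the restriction of $u$ to $S_h$. Hence there is a linear function $C_\varphi$ with

$$C_\varphi(\lambda(u))=\operatorname{viol}(\varphi(u)).$$

By Lemma 1, $C_\varphi\ge m/4$ on $\Pi$. In what follows, random tables and random vectors are uniformly distributed.

### 4.2. A single block

For $f:[q]^r\to\mathbb R$, define

$$H_\varphi f(z)=\mathbb E_u\Big[f(u)\prod_{i=1}^r\big(1+z_i\varphi_i(u_i)\big)\Big].$$

The product equals $2^r$ if $\varphi(u)=z$, and 0 otherwise. For $\omega\in\{0,\pm1\}^r$, let $|\omega|$ be the number of nonzero entries, and let $J_\omega(z)=\prod_i(1+\omega_iz_i)$. This function depends on $|\omega|$ variables, takes values in $[0,2^r]$, and has mean 1.

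**Lemma 2.** *For every $f\ge0$, there are coefficients $a_\omega(\varphi)\ge0$ such that*

$$H_\varphi f=\sum_\omega a_\omega(\varphi)J_\omega\qquad\text{and}\qquad \mathbb E_\varphi\big[a_\omega(\varphi)^2\big]\le q^{-|\omega|}\,\mathbb E_u\big[f(u)^2\big].$$

**Proof.** The statement does not involve the equations, and we use induction on $r$. The case $r=0$ is trivial. Define two functions of $(u_2,\dots,u_r)$ by

$$\bar f=\mathbb E_{u_1}[f],\qquad g=\mathbb E_{u_1}[f\,\varphi_1(u_1)].$$

Since $|g|\le\bar f$, the functions $f^0=\bar f-|g|$, $f^{+1}=\max\{g,0\}$ and $f^{-1}=\max\{-g,0\}$ are nonnegative. They satisfy

$$\mathbb E_{u_1}\big[f\,(1+z_1\varphi_1(u_1))\big]=\bar f+z_1g=f^0+(1+z_1)f^{+1}+(1-z_1)f^{-1}.$$

At each point $(u_2,\dots,u_r)$ we have $(f^0)^2\le\mathbb E_{u_1}[f^2]$. The $q$ signs of $\varphi_1$ are independent, so we also have

$$\mathbb E_{\varphi_1}\big[(f^{\pm1})^2\big]\le\mathbb E_{\varphi_1}[g^2]=q^{-1}\mathbb E_{u_1}[f^2].$$

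For each fixed $\varphi_1$, apply the induction hypothesis to the three functions $f^{\omega_1}$. Averaging over $\varphi_1$ gives the result. □

The next proposition shows that a small linear program containing a modest fraction of the vertices of $\Pi$ violates almost all the inequalities $C_\varphi\ge m/4$ by a wide margin.

**Proposition 4.** *Let $P'$ be an affine image of a polyhedron with at most $\Lambda$ inequalities. Suppose that $\lambda(u)\in P'$ for at least a fraction $1/\Lambda$ of all $u$. Then, for all but a fraction $1/\Lambda$ of the tables $\varphi$, some point of $P'$ satisfies $C_\varphi\le m/8$.*

**Proof.** Suppose instead that the set $\Phi$ of tables with $C_\varphi>m/8$ on $P'$ has probability greater than $1/\Lambda$. Let $F=\{u:\lambda(u)\in P'\}$ and $s(z)=\operatorname{viol}(z)-m/8$, so that $0\le s\le m$.

For each $u\in F$, fix a preimage of $\lambda(u)$ in the polyhedron, and let $f_i(u)$ be the slack of the $i$th inequality at this preimage. Set $f_i=0$ outside $F$, and let $f_0$ be the indicator of $F$. Discard the functions that vanish identically, and scale the others to have maximum 1. By Farkas' lemma, each $\varphi\in\Phi$ has multipliers $\mu_i\ge0$ with

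$$s(\varphi(u))\,f_0(u)=\sum_{i\ge0}\mu_if_i(u)\qquad\text{for all }u.$$

Evaluating at a maximizer of $f_i$ shows that $\mu_i\le m$. Applying $H_\varphi$ gives

$$s\cdot H_\varphi f_0=\sum_{i\ge0}\mu_i\,H_\varphi f_i.\tag{6}$$

Let $a^i_\omega(\varphi)$ be the coefficients of Lemma 2 for $f_i$. Call $\omega$ *long* if $|\omega|>\gamma r$, and *short* otherwise. A long coefficient has expectation at most $q^{-\gamma r/2}=\Lambda^{-4}$, and there are at most $(\Lambda+1)3^r$ of them. We can therefore fix $\varphi\in\Phi$ such that

$$\sum_{i\ge0}\ \sum_{\omega\text{ long}}a^i_\omega\le\varepsilon:=2\cdot3^r\Lambda^{-2}\le\frac1{2\Lambda}.\tag{7}$$

Averaging $H_\varphi f_0$ over $z$ gives $\sum_\omega a^0_\omega=\mathbb E_u[f_0]\ge1/\Lambda$. By (7), some short $\omega^*$ satisfies

$$a^0_{\omega^*}\ge\frac{3^{-r}}{2\Lambda}.\tag{8}$$

The functions $J_\omega$ for which $\omega$ has the same support as $\omega^*$ average to the constant 1. One of them, say $J_{\omega'}$, thus has $\mathcal E[J_{\omega'}]\ge1$. Let $\mathcal E'$ be the functional that first changes the sign of $z_i$ wherever $\omega'_i\ne\omega^*_i$, and then applies $\mathcal E$. Then $\mathcal E'[J_{\omega^*}]\ge1$, and $\mathcal E'[J_\omega]\ge0$ for every short $\omega$.

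Let $m'$ be the number of equations that contain an odd number of changed variables. We have $m'\le\Delta\gamma r\le m/16$. Since $\operatorname{viol}=\sum_h(1-\beta_h\chi_{S_h})/2$, Lemma 1 gives, for every short $\omega$,

$$\mathcal E'[sJ_\omega]=(m'-m/8)\,\mathcal E'[J_\omega]\le-\mathcal E'[J_\omega].$$

Finally, expanding any function $g$ in the basis $\chi_S$ shows that $|\mathcal E'[g]|\le2^r\max|g|$. Thus $|\mathcal E'[J_\omega]|\le4^r$ and $|\mathcal E'[sJ_\omega]|\le m4^r$ for every $\omega$.

Apply $\mathcal E'$ to (6). The left side is at most $-a^0_{\omega^*}+m4^r\varepsilon$, and the right side is at least $-m4^r\varepsilon$. Together with (8), this yields

$$\frac{3^{-r}}{2\Lambda}\le 2m4^r\varepsilon=\frac{4m\,12^r}{\Lambda^2}.$$

Hence $\Lambda\le8m\,36^r\le64^r$, a contradiction. □

### 4.3. Several blocks

We now show that the number of integer variables grows in proportion to the number of factors in a Cartesian power of $\Pi$.

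**Proposition 5.** *Suppose that $\Pi^B$ has a formulation with $R$ inequalities and $k$ integer variables, where $R+3k+1\le\Lambda$. Then $k>\frac{B}{100}\log\Lambda$.*

**Proof.** Suppose not, so that $4^{-k}\ge\Lambda^{-B/50}$. Write points as $v=(v^1,\dots,v^B)$. Apply Proposition 3 to all vertices $(\lambda(u^1),\dots,\lambda(u^B))$ and to the functions $\sum_bC_{\varphi^b}(v^b)-Bm/4$, indexed by all tuples of tables. The resulting set $P'$ contains at least a fraction $\Lambda^{-B/50}$ of these vertices. Moreover, for independent random tables $\varphi^1,\dots,\varphi^B$,

$$\Pr\Big[\sum_bC_{\varphi^b}(v^b)>Bm/4-1\ \text{ for all }v\in P'\Big]\ge\Lambda^{-B/50}.\tag{9}$$

We contradict (9) by revealing the tables in the order $\varphi^B,\dots,\varphi^1$.

For $0\le b\le B$ and a prefix $\mathbf u=(u^1,\dots,u^b)$, let $\nu_b(\mathbf u)$ be the least integer $\nu\ge0$ for which some $v\in P'$ satisfies

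$$v^j=\lambda(u^j)\ \ (j\le b),\qquad \sum_{j>b}C_{\varphi^j}(v^j)\le(B-b)\frac m8+\nu m.\tag{10}$$

Put $\nu_b(\mathbf u)=\infty$ if there is no such integer, and let $Z_b=\mathbb E_{\mathbf u}[\Lambda^{-\nu_b(\mathbf u)}]$. This quantity depends only on $\varphi^{b+1},\dots,\varphi^B$, and $Z_B\ge\Lambda^{-B/50}$.

To compare $Z_{b-1}$ with $Z_b$, fix these tables and a prefix $\mathbf u$ of length $b-1$. Define

$$\nu^*=\min_u\nu_b(\mathbf u,u),\qquad \theta(\mathbf u)=\mathbb E_u\big[\Lambda^{-\nu_b(\mathbf u,u)}\big]\le\Lambda^{-\nu^*}.$$

The mean of $\theta$ is $Z_b$, and prefixes with $\nu^*=\infty$ contribute nothing to it. Since $C_{\varphi^b}(\lambda(u))\le m$, we always have $\nu_{b-1}(\mathbf u)\le\nu^*+1$. Consequently,

$$Z_{b-1}\ge Z_b/\Lambda.\tag{11}$$

We claim that, with probability at least $1-1/\Lambda$ over $\varphi^b$,

$$\Lambda^{-\nu_{b-1}(\mathbf u)}\ge\theta(\mathbf u)/2.\tag{12}$$

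If less than a fraction $1/\Lambda$ of all $u$ attain $\nu^*$, then $\theta(\mathbf u)\le2\Lambda^{-\nu^*-1}$, and (12) always holds. Otherwise, intersect $P'$ with the equations $v^j=\lambda(u^j)$ for $j<b$ and with the inequality in (10) for $\nu=\nu^*$. Project the result onto block $b$. This set does not depend on $\varphi^b$, and it is an affine image of a polyhedron with at most $R+3k+1\le\Lambda$ inequalities. It contains $\lambda(u)$ for every $u$ attaining $\nu^*$. By Proposition 4, with probability at least $1-1/\Lambda$ it contains a point with $C_{\varphi^b}\le m/8$. In that event $\nu_{b-1}(\mathbf u)\le\nu^*$, which proves the claim.

Say that step $b$ *fails* if the prefixes violating (12) carry more than half of the total weight $\theta$. By Markov's inequality, this has probability at most $2/\Lambda$, conditionally on the tables already revealed. If the step does not fail, then $Z_{b-1}\ge Z_b/4$.

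Since $\log\Lambda>240$, the probability that at least $B/20$ steps fail is at most

$$2^B(2/\Lambda)^{B/20}<\Lambda^{-B/50}.$$

Hence some tuple of tables satisfies the event in (9) and has fewer than $B/20$ failures. For this tuple, using (11) at the failing steps,

$$\Lambda^{-\nu_0}=Z_0\ge\Lambda^{-B/50}\,4^{-B}\,\Lambda^{-B/20}\ge\Lambda^{-B/10}.$$

By (10), some $v\in P'$ has $\sum_bC_{\varphi^b}(v^b)\le Bm/8+Bm/10$. As $m\ge40$, this is at most $Bm/4-1$, contradicting the event in (9). □

## 5. Polyhedral study of the DMPTW

We now represent $\Pi^B$ as a linear image of a face of the routing polyhedra. Each equation of each block receives one position of the route, and the customer in that position encodes a label in $[q]^3$. The next lemma, proved in the Appendix, shows that a linear number of customers can encode every choice of labels.

**Lemma 3.** *Let $\rho\ge\max\{5,q^3\}$ be a prime and let $M=\rho^2$. Consider $M$ items and at most $M/3$ slots. A label in $[q]^3$ can be attached to every slot–item pair in such a way that, for any prescription of one label per slot, the slots can be matched to distinct items with the prescribed labels.*

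**Proposition 6.** *Let $M$ be as in Lemma 3, with $Bm\le M/3$ and $3M<n$. There are an open instance and a closed instance with $n$ customers such that $\Pi^B$ is a linear image of a face of $\mathcal P^S$ for the first, and of a face of $\mathcal P^X$ for the second. Their travel times are symmetric and satisfy the triangle inequality, and their finite data are at most $5n^2q^{3m}$. In the open instance, only $B$ customers have a positive earliest time.*

**Proof.** Take $M$ slots and $M$ items. Slot $(b-1)m+h$ represents equation $h$ of block $b$. Label the pairs involving these $Bm$ slots as in Lemma 3.

*Weights.* The labels of one block are the restrictions of a common vector $u\in[q]^r$ exactly when, for each variable, consecutive equations containing it give it the same value. There are at most $3m$ such conditions. Write them as $d_0=0,\ d_1=0,\dots$, where each $d_j$ is a difference of entries of two labels. Since $|d_j|<q$, they all hold if and only if $\sum_jq^jd_j=0$.

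Collect the terms of this sum by slot. This gives an integer weight $g(s,i)$ for slot $s$ and item $i$, with $|g(s,i)|<W:=q^{3m}$. Set $g(s,i)=0$ for $s>Bm$. For a perfect matching of slots to items, let $G_b$ be the total weight of block $b$. By Lemma 3, the label indicator vectors of the perfect matchings with

$$G_1=\dots=G_B=0\tag{13}$$

are exactly the vertices of $\Pi^B$.

*Travel times.* Identify the items with the customers $2,5,\dots,3M-1$, and call the other customers *frames*. Let $K=4nW$. The travel time between frame $3s-2$ and item $i$ is $K+g(s,i)$ in both directions, for $1\le s\le M$. All other travel times are $K$. They all lie in $[K-W,K+W]$, so the triangle inequality holds.

Call a route *regular* if every frame $j$ is in position $j$. Regular routes correspond to perfect matchings, slot $s$ being matched to the item in position $3s-1$. On these routes, the label indicators and the weights $G_b$ are linear functions of the variables $x_{3s-2,i}$. Call frame $j=3mb$ the $b$th *checkpoint*, for $1\le b\le B$. The length of a regular route up to this checkpoint is

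$$jK+G_1+\dots+G_b.\tag{14}$$

*The open instance.* Give the depot the window $[0,1]$. Give each checkpoint $j$ the earliest time $jK$, and all other customers the earliest time 0. The equations $y_{jj}=1$ for all frames define a face of $\mathcal P^S$. On this face, the inequalities (1), $\sigma_0\ge0$, and $\sigma_j\ge jK$ for the checkpoints are valid. Make all of them tight. By (14), the solutions in the resulting face are the regular routes satisfying (13), started at time 0 and run without waiting. The label indicators map this face onto $\Pi^B$.

*The closed instance.* Give the depot and the items the window $[0,nK+nW]$. Give each frame $j$ the window $[jK-nW,\ jK+nW]$, except that a checkpoint has latest time $jK$.

In any solution, the service time in position $p$ is at least $pK-nW$. It is at most $pK+2nW$, since the route must end by time $nK+nW$. If frame $j$ is in position $p$, then $|j-p|K\le3nW<K$. Hence every feasible route is regular.

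By (14) and the latest times of the checkpoints, the inequalities $G_1+\dots+G_b\le0$ are valid for $\mathcal P^X$. They are all tight exactly when (13) holds. Conversely, a regular route satisfying (13) is feasible when started at time 0 and run without waiting. The label indicators therefore map this face of $\mathcal P^X$ onto $\Pi^B$.

In both instances, the finite data are at most $nK+nW\le5n^2W$. □

**Proof of Theorem 1.** Let $q=\lfloor n^{1/7}\rfloor$. By Bertrand's postulate, choose a prime $\rho$ between $\sqrt n/4$ and $\sqrt n/2$, and put $M=\rho^2$. For large $n$ we have $q^{\gamma/8}>64$, $\rho\ge q^3$ and $n/16\le M\le n/4$.

Let $r\ge r_0$ be the least integer with $\Lambda=q^{\gamma r/8}\ge R^3$. Since $R\ge n$, we have $r=O(\log R/\log n)$. For a sufficiently small $\kappa$, the assumption $R\le n^{\kappa n}$ gives $m\le\Delta r\le M/3$. Put $B=\lfloor M/(3m)\rfloor\ge1$. Then $Bm\ge M/6$, so $Br\ge n/(96\Delta)$.

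Take the instances of Proposition 6. Their data are at most $5n^2q^{3\Delta r}=R^{O(1)}$. A formulation of any of the polyhedra in the theorem yields a formulation of $\Pi^B$ with the same parameters. If $k>n^2$, there is nothing to prove. Otherwise $R+3k+1\le R^3\le\Lambda$, and Proposition 5 gives

$$k>\frac{B}{100}\log\Lambda=\frac{\gamma}{800}\,Br\log q=\Omega(n\log n).$$

The implied constant is absolute, so the result follows after decreasing $\kappa$ if necessary. □

Taking $R=n^a$ shows that Proposition 1 is optimal up to a constant factor, even for small data.

**Corollary 1.** *For every fixed integer $a\ge4$, consider the instances with finite data at most $n^{Ca}$. For each of the three polyhedra, the least number of integer variables in a formulation with at most $n^a$ inequalities is $\Theta(n\log n)$ in the worst case.*

Taking $k=0$ shows that Proposition 2 is optimal up to a polynomial.

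**Corollary 2.** *Let $T\ge n$, and consider the instances with finite data at most $T$. For each of the three polyhedra, the worst-case extension complexity is*

$$\big(2^n\min\{T,\,n!\}\big)^{\Theta(1)}.$$

*For $\mathcal P^S$, this also holds within the class of open instances.*

**Proof.** Proposition 2 gives the upper bound. If $T\ge2^n$, apply Theorem 1 with $R=\lfloor\min\{T^{1/C},n^{\kappa n}\}\rfloor$. If $T<2^n$, take unit travel times and windows $[0,n]$, omitting the latest times of the customers in the open case. Every route is then feasible, so the polyhedron maps onto the TSP polytope on $n+1$ nodes. That polytope has extension complexity $2^{\Omega(n)}$ [5]. □

Finally, one earliest time is enough to cause factorial growth.

**Corollary 3.** *For large $n$, there is an open instance with $O(n\log n)$-bit data, in which only one customer has a positive earliest time, such that every formulation of $\mathcal P^S$ with $R$ inequalities and $k$ integer variables satisfies $k+\log R=\Omega(n\log n)$.*

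**Proof.** Choose $q$ and $M$ as in the proof of Theorem 1, and take $B=1$ and $r=\lfloor M/(3\Delta)\rfloor$. Then $\log\Lambda=\Theta(n\log n)$. By Propositions 5 and 6, either $R+3k+1>\Lambda$ or $k>\frac1{100}\log\Lambda$. □

## 6. Conclusions

We have determined the worst-case cost of describing the convex hulls of the DMPTW and the TSPTW. A binary encoding of the sequential assignment model uses the fewest possible integer variables, up to a constant factor. Neither general integer variables nor $n^{\kappa n}$ inequalities change this order. Without integer variables, the better of route enumeration and the time-expanded dynamic programming network is optimal up to a polynomial.

These are worst-case statements about the whole convex hull, and they do not bound the effort needed to optimize a single objective. No attempt was made to optimize the constants. The construction uses time windows to make the labels of a block consistent, so it gives no superlinear bound for the TSP without time windows.

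## Appendix. Proof of Lemma 3

Identify the items with the points of the plane $\mathbb F_\rho^2$. Give each slot a slope in $\mathbb F_\rho$, using each slope at most $\lceil\rho/3\rceil\le\rho/2$ times. Fix a surjection $\psi:\mathbb F_\rho\to[q]^3$. For a slot of slope $a$, give the item $(i_1,i_2)$ the label $\psi(i_2-ai_1)$.

Given the prescribed labels, choose for each slot a line of its slope on which every item has the required label. We check Hall's condition for these lines. Consider a set of slots that together use $j$ distinct lines. The set has at most $j\rho/2$ members.

Two distinct lines share at most one point. If $j\le\rho$, the lines therefore cover at least $j\rho-j(j-1)/2\ge j\rho/2$ items. If $j>\rho$, any $\rho$ of them already cover at least $\rho^2/2$ items, which exceeds the total number of slots. Hall's condition holds in both cases. □
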